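\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[shortlabels]{enumitem}
\usepackage{amsfonts,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\brac}[1]{\left(#1\right)}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}

\title{A Short Proof of Performance Bounds for Large Loss Systems\\ with Adaptive Multiserver Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a loss system of Ghanbarian, Mukhopadhyay, Guillemin and Mazumdar, with $n$ servers, Poisson arrivals and exponential job sizes. Each job samples $k$ servers, takes as many idle ones as it can up to a fixed limit $d$, and obtains a linear speed-up. The load is $\lambda=1-\beta n^{-\alpha}\in(0,1)$, where $\alpha\in[0,1)$. Their main theorem states that, for $k=n^\alpha\log n$, the blocking probability and the excess of the mean response time over $1/d$ are $O(n^{-(1-\alpha)/2})$, provided that $\beta>2(\alpha(d-1)+1)$ when $\alpha>0$.

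We give a short, elementary proof based on two quadratic test functions. It yields the better rate $O(n^{-(1-\alpha)})$ whenever $\beta>1-\alpha$, which includes every case of the theorem with $\alpha>0$. For $\alpha=0$, we prove the stated rate when $\lambda<e^{-1/2}$, show that the statement is false when $\lambda>e^{-1/2}$, and settle the boundary case. We also recover the known rates for $k=n$, and show that both quantities tend to zero whenever $k=\omega(n^\alpha)$.
\end{abstract}

\section{Introduction}

Suppose that $n$ unit-rate servers, with no waiting room, receive a Poisson stream of jobs whose sizes are exponential with mean one. A job may be spread over as many as $d$ servers, and on $i$ servers it runs $i$ times faster. An arriving job inspects $k$ randomly chosen servers and takes the idle ones among them, stopping at $d$. If it finds none, it is lost. Such \emph{adaptive multiserver jobs} were studied by Ghanbarian, Mukhopadhyay, Guillemin and Mazumdar~\cite{GMGM} as a model of parallel computation and of parallel downloads in data centres. At best, no job is lost and the mean response time is $1/d$. How close does the system come to this, and how many servers must a job inspect?

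The difficulty is that a job which receives fewer servers holds them for longer. The number of busy servers is therefore not a Markov chain in general, and there is no obvious comparison with an Erlang loss system.

Let $P_b$ be the stationary blocking probability, and let $R=\expect{D}-1/d$, where $D$ is the response time of an accepted job. For fixed $d$ and a load per server of $\lambda=1-\beta n^{-\alpha}$, with $\alpha\in[0,1)$ and $\beta>0$, two theorems are stated in~\cite{GMGM}.
\begin{description}
\item[Full access {\cite[Theorem 4]{GMGM}}.] If $k=n$, then $P_b=O(n^{-1/2})$ and $R=O(n^{-1})$.
\item[Limited access {\cite[Theorem 9]{GMGM}}.] If $k=n^\alpha\log n$, and $\beta>2(\alpha(d-1)+1)$ in the case $\alpha>0$, then $P_b$ and $R$ are $O(n^{-(1-\alpha)/2})$.
\end{description}
The second is the main result of that paper, and our purpose is to give it a simple proof.

\subsection{Contributions}

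\begin{itemize}
\item We reduce the analysis to one inequality, Lemma~\ref{lem:main}, which is the sum of the stationarity relations for two quadratic test functions. Together with an estimate on a single random sample, Lemma~\ref{lem:sample}, it bounds $P_b$ and $R$ directly. The argument of~\cite{GMGM} uses a generator comparison with a fluid model, a sampling estimate, a decomposition of the error term, and a discontinuous Lyapunov function to which the tail bound of~\cite{BGT} is applied. We need no fluid model, no stationary tail bound and no separate state space collapse step. The only queueing results used are Little's law and the fact that Poisson arrivals see time averages.

\item The resulting bounds are stronger (Theorem~\ref{thm:limited}). For $k=n^\alpha\log n$ and $\beta>1-\alpha$, both $P_b$ and $R$ are $O(n^{-(1-\alpha)})$. For $\alpha>0$, this is the square of the earlier rate, under a weaker condition that does not involve $d$. We also prove that $P_b$ and $R$ tend to zero for every $k=\omega(n^\alpha)$, as announced in~\cite{GMGM}, and we recover the full access theorem (Theorem~\ref{thm:full}).

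\item For $\alpha=0$, the limited access theorem needs a correction, and we prove it in exactly the cases where it is true. With $k=\log n$, the bound $P_b=O(n^{-1/2})$ holds if and only if $\lambda\le e^{-1/2}$. For $d\ge2$, the bound $R=O(n^{-1/2})$ holds if and only if $\lambda<e^{-1/2}$. Taking instead $k=\gamma\log n$ with $\gamma>1/\beta$ makes both quantities $O(1/n)$ at any fixed load $\lambda\in(0,1)$.
\end{itemize}

\subsection{Related Work}

Bounding stationary moments by setting the mean drift of a quadratic function to zero is a classical technique, developed systematically by Eryilmaz and Srikant~\cite{ES}. For many-server load balancing, Liu and Ying~\cite{LY1,LY2} combine Stein's method with a tail bound showing that waiting jobs and idle servers are seldom both numerous. Our inequality~\eqref{eq:second} expresses a similar principle in expectation. Closer in form is a computation of You~\cite[Appendix A.2]{You}, who uses polynomial test functions in a load balancing model and bounds the mean number of waiting jobs through a mixed moment with the number of idle servers. In these works each job uses one server.

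When $d=1$, the model is a loss system with power-of-$k$ routing. Mukherjee, Borst, van Leeuwaarden and Whiting~\cite{MBLW} analyse such systems with a growing sample size by coupling. For adaptive jobs, the authors of~\cite{GMGM} went on to study concave speed-up functions in~\cite{GMMG}.

The closest work is~\cite{GMGM} itself, and we know of no different proof of its limited access theorem for $d\ge2$. We take from it the use of rate conservation and Little's law, the idea of a threshold between the offered load and the capacity, and the observation that under full access at most one job has fewer than $d$ servers. Everything we use is proved below. Our argument also bypasses \cite[Lemma~7]{GMGM}, on which the original proof depends and which does not hold as stated (Appendix~\ref{app:lemma}). All references to~\cite{GMGM} are to its September 2023 version.

\subsection{General Notation and Organization}

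We write $[d]=\{1,\dots,d\}$ and $y^+=\max(y,0)$, and logarithms are natural. Asymptotic notation refers to $n\to\infty$, and implied constants may depend on fixed parameters such as $d$, $\alpha$ and $\beta$. The relation $f\sim g$ means $f/g\to1$. A sample size such as $n^\alpha\log n$ may be rounded in either direction.

Section~\ref{sec:model} describes the model and proves the main inequality. Sections~\ref{sec:full} and~\ref{sec:limited} apply it to full and to limited access, and are independent of each other. Section~\ref{sec:conclusion} concludes. The appendices contain the two corrections to~\cite{GMGM}.

\section{System Model}\label{sec:model}

Fix an integer $d\ge1$, and fix $\alpha\in[0,1)$ and $\beta>0$, with $\beta<1$ if $\alpha=0$. Put
\[
\varepsilon=\beta n^{-\alpha},\qquad \lambda=1-\varepsilon,\qquad \Lambda=n\lambda,
\]
and take $n$ large enough that $\varepsilon<1$. Note that $\Lambda=\Theta(n)$ and $n\varepsilon\to\infty$.

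Jobs arrive as a Poisson process of rate $\Lambda$. Each job samples $k=k(n)\in[n]$ servers uniformly without replacement. If $l$ of them are idle, it takes $\min(l,d)$ of these, and it is blocked if $l=0$. A job that takes $i$ servers releases them together after an independent exponential time of rate $i$.

Let $X_i$ be the number of jobs holding $i$ servers. For $0\le i\le d$, let $A_i=A_i(X)$ be the probability that a job arriving in state $X=(X_1,\dots,X_d)$ takes $i$ servers. Then $X$ is a finite Markov chain in which $X_i$ increases by one at rate $\Lambda A_i$ and decreases by one at rate $iX_i$. The empty state can be reached from every state. Hence the stationary distribution is unique, and is supported on the states reachable from the empty one. Expectations are taken under this distribution. Thus $\expect{GF}=0$ for every function $F$ of the state, where $G$ is the generator. Since arrivals are Poisson, $P_b=\expect{A_0}$.

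Let $N=\sum_iX_i$ be the number of jobs and $Q=\sum_i iX_i$ the number of busy servers. We work with
\[
Z=Q-\Lambda,\qquad M=dN-Q=\sum_{i\in[d]}(d-i)X_i\ge0.
\]
Here $Z$ is the occupancy in excess of the offered load, and $M$ is the number of servers that the jobs in service wanted but did not get. Since $-i^2\ge-di+(d-i)$ for $i\in[d]$, the transition rates give
\begin{align}
GN&=\Lambda(1-A_0)-Q=-(Z+\Lambda A_0),\label{eq:GN}\\
GZ&=\Lambda\sum_{i\in[d]}iA_i-\sum_{i\in[d]}i^2X_i\ \ge\ d\Lambda A_d-dQ+M\ =\ M-dZ-d\Lambda(1-A_d).\label{eq:GZ}
\end{align}
From $\expect{GN}=0$ and Little's law, $\Lambda(1-P_b)\expect{D}=\expect{N}$, we obtain
\begin{equation}\label{eq:performance}
\expect{Z}=-\Lambda P_b\le0,\qquad\qquad R=\expect{D}-\frac1d=\frac{\expect{M}}{d\Lambda(1-P_b)}.
\end{equation}
Both performance measures are therefore controlled by the nonnegative cost
\[
C=M+\Lambda A_0,\qquad\text{for which}\qquad \expect{C}=\expect{M}+\Lambda P_b.
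\]

\subsection{The Main Inequality: Two Quadratic Test Functions}

Choose a level $\Delta\ge0$ and let $H=(\Delta-Z)^+$. The test function $(dN-\Lambda)^2$ bounds the mean of $ZC$, and the test function $H^2$ bounds the mean of $HC$. Since $Z+H\ge\Delta$ in every state, together they bound the mean of $\Delta C$.

\begin{lem}\label{lem:main}
For every $\Delta\ge0$, with $H=(\Delta-Z)^+$,
\[
\expect{Z^2}+\Delta\,\expect{C}\le(d+1)\Lambda\Big(d+\expect{H(1-A_d)}\Big).
\]
\end{lem}

\begin{proof}
Let $Y$ be a function of the state that changes by at most $d$ in each transition, and let $f$ be a $1$-Lipschitz function with antiderivative $F$. Then $|F(y+u)-F(y)-f(y)u|\le u^2/2$ for all $y$ and $u$. The total transition rate is at most $\Lambda+Q$, whose mean is at most $2\Lambda$ by~\eqref{eq:performance}. Hence $\expect{G(F(Y))}=0$ implies
\begin{equation}\label{eq:taylor}
\big|\expect{f(Y)\,GY}\big|\le d^2\Lambda.
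\end{equation}

First take $Y=dN-\Lambda=Z+M$ and $f(y)=y$. By~\eqref{eq:GN} we have $GY=-d(Z+\Lambda A_0)$. As $MA_0\ge0$, this gives
\begin{equation}\label{eq:first}
\expect{Z^2+ZC}\le\expect{(Z+M)(Z+\Lambda A_0)}\le d\Lambda.
\end{equation}

Next take $Y=Z$ and $f(y)=(\Delta-y)^+$, so that $\expect{H\,GZ}\le d^2\Lambda$. Since $H\le\Delta$ when $Z\ge0$ and $H\ge\Delta$ when $Z\le0$, we also have $\expect{HZ}\le\Delta\expect{Z}\le0$. By~\eqref{eq:GZ} and $A_0\le1-A_d$,
\[
C\le GZ+dZ+(d+1)\Lambda(1-A_d).
\]
Multiplying by $H$ and taking expectations, we get
\begin{equation}\label{eq:second}
\expect{HC}\le d^2\Lambda+(d+1)\Lambda\,\expect{H(1-A_d)}.
\end{equation}
Now add~\eqref{eq:first} and~\eqref{eq:second}, and use $(Z+H)C\ge\Delta C$.
\end{proof}

\section{Full System Access}\label{sec:full}

When jobs see all the servers, the term $H(1-A_d)$ in Lemma~\ref{lem:main} can be made to vanish.

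\begin{thm}\label{thm:full}
If $k=n$, then $P_b=O(n^{-1/2})$ and $R=O(n^{-1})$.
\end{thm}

\begin{proof}
Take $\Delta=0$, and let $n$ be so large that $n\varepsilon\ge d$. If $H>0$, then more than $n\varepsilon$ servers are idle, so $A_d=1$. By~\eqref{eq:performance} and Lemma~\ref{lem:main},
\[
\Lambda^2P_b^2\le\expect{Z^2}\le d(d+1)\Lambda,
\]
which proves the first claim.

For the second, we argue as in \cite[Lemma~2]{GMGM}. Call a job \emph{partial} if it holds fewer than $d$ servers. Starting from the empty state, at all times either there is no partial job, or there is exactly one and the number of idle servers is a multiple of $d$. Indeed, a partial job takes all the idle servers when it arrives, and until it leaves, servers are released and taken only in groups of $d$. Thus $M\le d-1$ in the steady state, and~\eqref{eq:performance} gives $R=O(n^{-1})$.
\end{proof}

\section{Limited System Access}\label{sec:limited}

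For general $k$, it remains to bound $H(1-A_d)$. This concerns one random sample and does not involve the dynamics.

\begin{lem}\label{lem:sample}
Let $\theta\in(0,1)$ and $\Delta=(1-\theta)n\varepsilon$. Then, in every state,
\[
H(1-A_d)\le(1-\theta)^{1-d}\,\frac{n}{\theta k}\,(1-\theta^2\varepsilon)^k.
\]
\end{lem}

\begin{proof}
Let $q_0=1-Q/n$ be the fraction of idle servers. We first derive a standard Chernoff-type bound (compare~\cite{Hoeffding}). Mark each of the $k$ positions in the sample independently with probability $\theta$. Any $j$ given positions all hold busy servers with probability at most $(1-q_0)^j$. Averaging over the marks, the event that no marked server is idle has probability at most $(1-\theta q_0)^k$. Given that fewer than $d$ sampled servers are idle, this event has probability at least $(1-\theta)^{d-1}$. Therefore
\begin{equation}\label{eq:chernoff}
1-A_d\le(1-\theta)^{1-d}(1-\theta q_0)^k.
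\end{equation}
We may assume $H>0$. Then $q_0=\theta\varepsilon+H/n$, so
\[
1-\theta q_0\le(1-\theta^2\varepsilon)(1-\theta H/n)\le(1-\theta^2\varepsilon)e^{-\theta H/n}.
\]
Substitute this in~\eqref{eq:chernoff} and use $He^{-\theta kH/n}\le n/(\theta k)$.
\end{proof}

The main theorem now follows by combining the two lemmas.

\begin{thm}\label{thm:limited}
In the steady state, the following hold.
\begin{enumerate}[(i)]
\item If $k\sim\gamma n^\alpha\log n$ for a constant $\gamma$ with $\gamma\beta>1-\alpha$, then $P_b$ and $R$ are $O(n^{-(1-\alpha)})$. In addition, $P_b=O(n^{-1/2})$.
\item If $\alpha=0$, $k\sim\log n$ and $\lambda<e^{-1/2}$, then $P_b$ and $R$ are $O(n^{-1/2})$.
\item If $k=\omega(n^\alpha)$, then $P_b$ and $R$ tend to zero.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $\theta\in(0,1)$. Insert Lemma~\ref{lem:sample} into Lemma~\ref{lem:main}, use $\expect{Z^2}\ge\Lambda^2P_b^2$, and divide by $\Lambda$. For a constant $c$ depending only on $d$ and $\theta$, this gives
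\begin{equation}\label{eq:final}
\Lambda P_b^2+n\varepsilon\brac{P_b+\frac{\expect{M}}{\Lambda}}\le c\brac{1+\frac nk(1-\theta^2\varepsilon)^k}.
\end{equation}
In case (i), choose $\theta$ with $\theta^2\gamma\beta>1-\alpha$. Then $(n/k)e^{-\theta^2\varepsilon k}=n^{1-\alpha-\theta^2\gamma\beta+o(1)}\to0$, so the right side of~\eqref{eq:final} is $O(1)$. In case (ii), choose $\theta$ with $1-\theta^2\beta<e^{-1/2}$, so that the right side is $O(n^{1/2})$. In case (iii), the right side is at most $c(1+n/k)=o(n\varepsilon)$.

Since $n\varepsilon=\beta n^{1-\alpha}$ and $\Lambda=\Theta(n)$, the stated bounds hold with $\expect{M}/\Lambda$ in place of $R$. In each case $P_b\to0$, so $R=O(\expect{M}/\Lambda)$ by~\eqref{eq:performance}.
\end{proof}

\begin{remark}
For $\alpha>0$, the hypothesis of \cite[Theorem~9]{GMGM} implies $\beta>2>1-\alpha$, so part (i) with $\gamma=1$ contains that theorem. Part (ii) is that theorem for $\alpha=0$ and $\lambda<e^{-1/2}$. For $\alpha=0$ and $\lambda\ge e^{-1/2}$, Proposition~\ref{prop:meanfield} in Appendix~\ref{app:meanfield} gives the exact orders of $P_b$ and $R$.
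\end{remark}

\section{Conclusion}\label{sec:conclusion}

For exponential job sizes and linear speed-up up to a fixed limit, the blocking probability and the excess response time are controlled by one cost, whose mean is bounded by two quadratic test functions. This proves the theorems of~\cite{GMGM} in all the cases where they hold, with a better rate under limited access when $\alpha>0$.

The proof of Lemma~\ref{lem:main} does not use the form of the probabilities $A_i(X)$, so other assignment rules of this kind need only a substitute for Lemma~\ref{lem:sample}. We do not claim that the rates in Theorem~\ref{thm:limited} are optimal, and finding the exact orders for $\alpha>0$ is a natural next question.

\begin{thebibliography}{9}

\bibitem{GMGM}
Samira Ghanbarian, Arpan Mukhopadhyay, Fabrice~M. Guillemin, and Ravi~R. Mazumdar.
\newblock On the performance of large loss systems with adaptive multiserver jobs.
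\newblock arXiv preprint, September 2023.

\bibitem{BGT}
Dimitris Bertsimas, David Gamarnik, and John~N. Tsitsiklis.
\newblock Performance of multiclass Markovian queueing networks via piecewise linear Lyapunov functions.
\newblock {\em Annals of Applied Probability}, 11(4):1384--1428, 2001.

\bibitem{ES}
Atilla Eryilmaz and R.~Srikant.
\newblock Asymptotically tight steady-state queue length bounds implied by drift conditions.
\newblock {\em Queueing Systems}, 72:311--359, 2012.

\bibitem{LY1}
Xin Liu and Lei Ying.
\newblock Steady-state analysis of load-balancing algorithms in the sub-Halfin--Whitt regime.
\newblock {\em Journal of Applied Probability}, 57(2):578--596, 2020.

\bibitem{LY2}
Xin Liu and Lei Ying.
\newblock On universal scaling of distributed queues under load balancing.
\newblock arXiv:1912.11904, 2019.

\bibitem{You}
Wei You.
\newblock Routing information and stationary limits in many-server load balancing.
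\newblock arXiv:2611.19766, 2026.

\bibitem{MBLW}
Debankur Mukherjee, Sem~C. Borst, Johan S.~H. van Leeuwaarden, and Philip~A. Whiting.
\newblock Asymptotic optimality of power-of-$d$ load balancing in large-scale systems.
\newblock arXiv:1612.00722, 2016.

\bibitem{GMMG}
Samira Ghanbarian, Arpan Mukhopadhyay, Ravi~R. Mazumdar, and Fabrice~M. Guillemin.
\newblock On optimal server allocation for moldable jobs with concave speed-up.
\newblock In {\em Proceedings of MobiHoc '24}, pages 191--200. ACM, 2024.

\bibitem{Hoeffding}
Wassily Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\end{thebibliography}

\appendix

\section{The Mean-Field Regime at High Load}\label{app:meanfield}

At a fixed load $\lambda$, a sample of $\log n$ servers should be entirely busy with probability about $\lambda^{\log n}=n^{\log\lambda}$. This exceeds $n^{-1/2}$ when $\lambda>e^{-1/2}$. The following result makes the obstruction precise.

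\begin{prop}\label{prop:meanfield}
Let $\alpha=0$, $e^{-1/2}\le\lambda<1$ and $k=\log n+O(1)$. Then $P_b=\Theta(n^{\log\lambda})$. If $d\ge2$, then $R=\Theta\big((\log n)^{d-1}n^{\log\lambda}\big)$, and if $d=1$, then $R=0$.
\end{prop}

\begin{proof}
Choose $\theta\in(0,1)$ such that $r=1-\theta\beta$ satisfies $r^2<\lambda$, and apply Lemma~\ref{lem:main} with $\Delta=0$. If $H>0$, then $H=|Z|$ and $q_0>\beta$, so $1-A_d=O(r^k)$ by~\eqref{eq:chernoff}. Writing $\sigma^2=\expect{Z^2}$, we obtain $\sigma^2=O(n+nr^k\sigma)$, and hence $\sigma^2=O(n+n^2r^{2k})$. Since $\lambda^k=\Theta(n^{\log\lambda})=\Omega(n^{-1/2})$, Markov's inequality for $Z^2$ gives
\[
\mathbb{P}\brac{|Z|>n/k}=O\brac{k^2/n+k^2r^{2k}}=o(\lambda^k).
\]
Uniformly over the states with $|Z|\le n/k$, for $0\le i<d$ we have
\[
A_i=\binom ki\prod_{j=0}^{i-1}\frac{n-Q-j}{n-j}\prod_{j=0}^{k-i-1}\frac{Q-j}{n-i-j}
=\binom ki\big(\beta+O(1/k)\big)^i\big(\lambda+O(1/k)\big)^{k-i}=\Theta(k^i\lambda^k).
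\]
It follows that $\expect{A_i}=\Theta(k^i\lambda^k)$ for $0\le i<d$. The case $i=0$ is the claim about $P_b$. Finally, $\expect{GX_i}=0$ gives $i\,\expect{X_i}=\Lambda\expect{A_i}$, so
\[
\frac{\expect{M}}{\Lambda}=\sum_{i=1}^{d-1}\frac{d-i}{i}\,\expect{A_i}.
\]
The claims about $R$ now follow from~\eqref{eq:performance}.
\end{proof}

In particular, the blocking bound of \cite[Theorem~9]{GMGM} holds at $\lambda=e^{-1/2}$ and fails for $\lambda>e^{-1/2}$. For $d\ge2$, its response time bound fails for all $\lambda\ge e^{-1/2}$.

\section{The Tail Bound in the Original Proof}\label{app:lemma}

Let $V_2=(N/n)\mathbf{1}\{Z>n\delta\}$. Lemma~7 of~\cite{GMGM} asserts that $\expect{V_2}\le\kappa+2/(n\delta)$ for large $n$, and it is applied there with $\kappa=1/n$ and $\delta=\varepsilon/2$. Its proof takes the jumps of $V_2$ to be at most $1/n$. However, $V_2$ jumps by at least $\lambda/d$ when $Z$ crosses $n\delta$.

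The conclusion can also fail. Take $d=1$, $\alpha=1/2$, $\beta=8$ and $k=\lceil\sqrt n\log n\rceil$, which satisfy the hypotheses of \cite[Theorem~9]{GMGM}. The asserted bound is then $O(n^{-1/2})$. Here $Q=N$ is a birth--death chain with stationary distribution
\[
\pi(j)=\pi(0)\frac{\Lambda^j}{j!}\prod_{l=0}^{j-1}(1-a_l),
\]
where $a_l\le(l/n)^k$ is the value of $A_0$ when $Q=l$. Summing over $j$ shows that $\pi(0)\ge e^{-\Lambda}$. For $l\le\Lambda+6\sqrt n=n-2\sqrt n$ we have $a_l\le n^{-2}$. Thus $\pi(j)\ge(1-1/n)e^{-\Lambda}\Lambda^j/j!$ for $j\le\Lambda+6\sqrt n$. Since $n\delta=4\sqrt n$, the central limit theorem for the Poisson distribution gives
\[
\liminf_{n\to\infty}\expect{V_2}\ge\Phi(6)-\Phi(4)>0,
\]
where $\Phi$ is the standard normal distribution function.

\end{document}
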